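# Common noise separates the potential from the interaction in scalar McKean–Vlasov equations: identifiability and minimax rates from four paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential term $b$ and the interaction term $\phi$ of a stationary McKean–Vlasov equation cannot be recovered together, however many paths are observed. We show that an unobserved shock common to the whole population removes this obstruction. We consider scalar, Lipschitz, contracting coefficients and four paths observed continuously during a time $T\to+\infty$. For any non-degenerate shock with stationary increments and asymptotically linear $\phi$, the pair $(b,\phi)$ is identified up to two explicit parameters. It is identified exactly if the shock is known to be Brownian. In the Brownian case we find the minimax quadratic risks of both functions. If $b$ and $\phi$ have $s$ bounded derivatives, the rate for $b$ on compact intervals is $T^{-2s/(2s+1)}$, as if there were no interaction. If $\phi$ is a linear function plus an element of a Sobolev–Hermite ball of order $\gamma\ge1$, the rate for this element is $(\log T)^{-\gamma/3}$.

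**Mathematics Subject Classification.** 62G05, 62M05, 60J60.

**Keywords and phrases:** McKean–Vlasov equation, common noise, identifiability, moment method, instrumental variable, minimax rate.

## 1. Introduction

A McKean–Vlasov equation describes a typical member of a large interacting population [1]. Its drift adds an external force to an interaction force, and a basic statistical question is whether the two can be told apart. We consider the scalar model

$$dX_t=-[b(X_t)+\phi\star\mu_t(X_t)]dt+\sigma dW_t+dS_t,\qquad \mu_t=\mathrm{Law}(X_t\mid S),\tag{1.1}$$

where $\sigma>0$, $W$ is a Brownian motion and $S$ is a shock felt by the whole population. The classical equation has $S=0$. When $S$ is Brownian, (1.1) is the standard model with common noise [2].

For $S=0$, inference has followed two directions. In the first, the number of observed particles tends to infinity. Della Maestra and Hoffmann [3] use the evolution of a population out of equilibrium to eliminate $b$, and then estimate $\phi$ by deconvolution. Deconvolution rates for $\phi$, when $b$ is zero or known, are obtained in [4, 5].

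In the second direction, a few paths are followed for a long time. Parametric models are treated in [6, 7], and [8] estimates $\phi$ when $b$ is known. Comte, Genon-Catalot and Larédo [9] raise the problem of estimating both functions nonparametrically from four stationary paths. Their loss, however, only measures the error on $b+\phi\star\rho$, where $\rho$ is the invariant density. Nothing more is identifiable when $S=0$ [8, Prop. 3.4], and their eigenvalue assumption [H5] is never satisfied (Remark 3.1).

Our aim is to solve the problem of [9] when a common shock is present but unobserved. For Lipschitz, contracting coefficients, we prove three results.

1. Suppose that the shock has stationary increments and is not a deterministic linear function, and that $\phi$ is asymptotically linear. Then four paths identify $(b,\phi)$ up to the change $(b-cx+c',\phi+cx)$. This is the counterpart of Manski's reflection problem [10]. Within the Brownian model, no ambiguity remains.

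2. Suppose that the shock is Brownian, of any positive intensity, and that $b,\phi$ have $s$ bounded derivatives. Then three paths give $b$ on compact intervals at the minimax rate $T^{-2s/(2s+1)}$. This is the rate aimed at in [9, Sect. 3.7].

3. For a Brownian shock, the minimax rate for the nonlinear part of $\phi$ on a Sobolev–Hermite ball of order $\gamma\ge1$ is $(\log T)^{-\gamma/3}$. Four paths attain it. The same estimator keeps this rate for any shock under which the population mean fluctuates, in the sense of (5.2).

Thus $b$ is recovered at the classical rate although $\phi$ can only be learned logarithmically. The reason is a new moment identity. A common shock moves a particle and the population by the same amount, so it changes $b(X_t)$ and leaves $\phi\star\mu_t(X_t)$ unchanged. The recent increment of a second path measures this shock, and serves as an instrumental variable in the sense of [11].

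Tests for common noise are studied in [12]. To our knowledge, no consistent nonparametric estimator of both functions from a fixed number of McKean–Vlasov paths was available.

Section 2 gives the assumptions and probabilistic tools. Section 3 deals with identifiability, Section 4 with the potential and Section 5 with the interaction. Section 6 contains concluding remarks, and proofs are gathered in Section 7.

## 2. Assumptions and preliminaries

Fix constants $0<\lambda<K<L$ and set $\kappa=K-\lambda$. We assume throughout:

- **[A1]** The functions $b,\phi$ are $C^1$, $\phi$ is odd, $|b(0)|\le L$, $K\le b'\le L$ and $-\lambda\le\phi'\le L$.
- **[A2]** The process $(S_t)_{t\in\mathbb R}$ is independent of the individual Brownian motions. Its paths are continuous, vanish at $0$ and grow at most polynomially.

The *Brownian case* is $S=\sigma_0B$, with $B$ a two-sided Brownian motion and $\sigma_0>0$.

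The symbol $\lesssim$ and the letters $C,c_0$ involve positive constants depending only on $K,\lambda,L,\sigma$ and on the fixed parameters of the statement considered (such as $\sigma_0,s,\gamma,\delta,I$). We write $\|\cdot\|$ for the $\mathbb L^2(dx)$-norm, $H^\alpha$ for the Sobolev spaces, and

$$g^*(\xi)=\int e^{i\xi x}g(x)dx,\qquad w(x)=1+x^2,\qquad\langle x\rangle=w(x)^{1/2}.$$

We set $m_t=\int x\,\mu_t(dx)$ and $A_t=b+\phi\star\mu_t$. Then $\kappa\le A_t'\le2L$. Since $\phi$ is odd,

$$\int\phi\star\mu_t\,d\mu_t=0,\qquad dm_t=-\Big(\int b\,d\mu_t\Big)dt+dS_t.\tag{2.1}$$

**Proposition 2.1.** *For each path $S$, equation (1.1) has a unique solution on $\mathbb R$ that is adapted to the increments of $W$ and has a polynomially growing second moment. It depends only on past increments of $(W,S)$, and is stationary when $S$ has stationary increments. Moreover, $\mu_t$ has full support and a density bounded by $C$. For all $z,h\in\mathbb R$ and all measurable $g$,*

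$$\int e^{z(x-m_t)}\mu_t(dx)\le e^{Cz^2},\qquad\int|g(x+h)|\mu_t(dx)\le e^{Ch^2}\|g\|_{\mathbb L^2(\mu_t)}.\tag{2.2}$$

Let $X^1,X^2,\dots$ be these solutions for the same $S$ and independent $W^1,W^2,\dots$. They are i.i.d. given $S$, and we write $A^i_t=A_t(X^i_t)$. We observe $X^1,\dots,X^4$ on $[-1,T]$, the first unit of time being used only for lagged increments. Neither $S$ nor $\mu_t$ is observed.

**Proposition 2.2.** *In the Brownian case, $\mathbb Ee^{c_0X_0^2}\le C$ and $\mathrm{Var}(m_0)\ge c_0$. The density $\rho$ and the distribution function $F$ of $X_0$ satisfy*

$$\int b\rho=0,\qquad \rho(x)\gtrsim F(x)(1-F(x))\gtrsim e^{-Cx^2},\qquad|\rho'(x)|\lesssim\langle x\rangle\rho(x).\tag{2.3}$$

The next result supplies all our variance and information bounds.

**Proposition 2.3.** *(i) Let $S$ be deterministic or Brownian. Let $\zeta_n$ be finitely many variables in a separable Hilbert space, where $\zeta_n$ is a function of $X^1,\dots,X^4$ on $[n-1,n+1]$. Then*

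$$\mathbb E\Big\|\sum_n(\zeta_n-\mathbb E\zeta_n)\Big\|^2\lesssim\sum_n(\mathbb E\|\zeta_n\|^4)^{1/2}.$$

*(ii) Let $(b,\phi)$ and $(b+u,\phi+v)$ satisfy [A1], with the same shock, and let $\mu_t$ refer to the first pair. For $T\ge1$, the two joint laws $P,\widetilde P$ of $S$ and of $k$ paths on $[-1,T]$ satisfy*

$$\mathrm{KL}(P,\widetilde P)\lesssim kT\sup_t\mathbb E\int(u+v\star\mu_t)^2d\mu_t.$$

## 3. Identifiability

**Remark 3.1.** If $S=0$, then $\mu_t\equiv\rho$, and all admissible pairs $(b-v\star\rho,\phi+v)$ generate the same paths [8]. Furthermore, for any orthonormal system $(\theta_\ell)$, Bessel's inequality gives

$$\sum_\ell\int(\theta_\ell\star\rho)^2\rho\le\|\rho\|^2.$$

The summands are diagonal entries of the Gram matrix $\mathbf V_{m,p}$ of [9]. Its smallest eigenvalue is therefore at most $\|\rho\|^2/p$, which rules out the uniform lower bound [H5] assumed there.

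We use the four paths at the same instant. For $j=3,4$, set

$$D^j_t(u,v)=u(X^1_t)-u(X^2_t)+v(X^1_t-X^j_t)-v(X^2_t-X^j_t).$$

The equation for $X^1-X^2$ does not contain $dS$. The third path stands in for $\mu_t$, and the fourth provides an instrument. By conditional independence,

$$\mathbb E[D^3_t(b,\phi)\mid S,X^1,X^2,X^4]=A^1_t-A^2_t,\tag{3.1}$$

$$\mathbb E[D^3_t(u,v)D^4_t(u,v)\mid S]=2\,\mathrm{Var}_{\mu_t}(u+v\star\mu_t).\tag{3.2}$$

We call $\phi$ *asymptotically linear* if, for some $c$ and all $y$, $\phi(x+y)-\phi(x)\to cy$ as $|x|\to\infty$. Examples are $\tanh x$, and $cx+\psi(x)$ with $\psi$ vanishing at infinity.

**Theorem 3.2.** *Let $(b,\phi,S)$ and $(\tilde b,\tilde\phi,\tilde S)$ satisfy [A1]–[A2], with asymptotically linear interactions and shocks having stationary increments. Assume that $S$ is not a deterministic linear function. If $(X^1,\dots,X^4)$ has the same law on $[0,1]$ in both models, then for some constants $c,c'$,*

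$$\tilde b(x)=b(x)-cx+c',\qquad\tilde\phi(x)=\phi(x)+cx.\tag{3.3}$$

*If both models are in the Brownian case, then $c=c'=0$.*

For a shock of unknown law, the conclusion cannot be improved. Any pair (3.3) satisfying [A1] generates the same paths when driven by $\tilde S_t=S_t+\int_0^t(c'-cm_r)dr$.

## 4. Estimation method for the potential

In this section we are in the Brownian case. The number $\sigma_0^2$ is known from the quadratic covariation of two paths. For an integer $s\ge1$, let $\mathcal C_s$ be the set of $C^s$ pairs satisfying [A1] whose derivatives of orders $1,\dots,s$ are bounded by $L$.

### 4.1. Principle of the method

Set $f_\xi(x)=w(x)e^{i\xi x}$ and $Y=wb'\rho$. Define

$$\Theta_\xi(r)=\mathbb E[f_\xi(X^1_0)A^1_0(X^2_0-X^2_{-r})],\qquad\Lambda_\xi(g)=\mathbb E[f_\xi(X^1_0)A^1_0\,g(X^2_0)].$$

**Proposition 4.1.** *For $(b,\phi)\in\mathcal C_s$, the function $\Theta_\xi$ is $C^{s+1}$ on $[0,1]$, and*

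$$\sigma_0^2\,Y^*(\xi)=\Theta_\xi'(0)+\Lambda_\xi(b)-\sigma_0^2\,\mathbb E[f_\xi'(X^1_0)A^1_0].\tag{4.1}$$

*Moreover,*

$$\|w\rho\|_{H^{s+1}}\lesssim1,\qquad\sup_{0\le r\le1}\int|\Theta_\xi^{(s+1)}(r)|^2\langle\xi\rangle^{-2s}d\xi\lesssim1.\tag{4.2}$$

Expectations containing $A^1$ are estimated by replacing $A^1_tdt$ with $-dX^1_t$, so $\phi$ never has to be estimated. Two difficulties remain. The derivative $\Theta'_\xi(0)$ requires a small lag, which we choose separately for each frequency. The term $\Lambda_\xi(b)$ contains $b$ itself, and we estimate it at the parametric rate by means of a third path.

### 4.2. Definition of the estimator

Let $\mathcal B$ be the set of $L$-Lipschitz functions $g$ with $|g(0)|\le L$. It contains $b$ and $\phi$, and is bounded in the Hilbert space $\mathcal G$ with norm

$$\|g\|_{\mathcal G}^2=g(0)^2+\int g'^2/w.$$

Evaluation at $x$ has norm $\lesssim\langle x\rangle^{3/2}$ on $\mathcal G$. Stochastic integrals that are linear in $g$ can therefore be defined for all $g$ at once, as $\mathcal G$-valued integrals. We take versions that are measurable in $\xi$. A "minimizer" always means a measurable minimizer up to an error $1/T$.

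*Step 1: a pilot estimator.* Set

$$\widehat M_\xi(g_1,g_2,g)=\frac1T\int_0^Tf_\xi(X^1_t)\,[g_1(X^1_t)+g_2(X^1_t-X^3_t)]\,[dX^2_t+g(X^2_t)dt].$$

Let $\check b$ minimize over $g\in\mathcal B$ the quantity

$$\Big(\int\sup_{g_1,g_2\in\mathcal B}|\widehat M_\xi(g_1,g_2,g)|^2\langle\xi\rangle^{-2}d\xi\Big)^{1/2}.$$

*Step 2: the empirical version of (4.1).* Set

$$h=T^{-1/(2s+1)},\qquad\Delta_\xi=h\langle\xi\rangle^{-1+1/(2s)},\qquad J^\xi_t=\sum_{l=1}^s(-1)^{l-1}\binom sl\frac{X^2_t-X^2_{t-l\Delta_\xi}}{l\Delta_\xi}.$$

We estimate $Y$ and $\varrho=w\rho$ by the functions whose Fourier transforms vanish for $|\xi|>1/h$ and otherwise equal

$$\widehat Y^*(\xi)=-\frac1{\sigma_0^2T}\int_0^T\Big\{f_\xi(X^1_t)\big[J^\xi_t+\check b(X^2_t)\big]-\sigma_0^2f'_\xi(X^1_t)\Big\}dX^1_t,$$

$$\widehat\varrho^{\,*}(\xi)=\frac1T\int_0^Tf_\xi(X^1_t)dt.$$

*Step 3.* The estimator $\widehat b$ minimizes over $g\in\mathcal B$

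$$\Gamma(g)=\|g'\widehat\varrho-\widehat Y\|_{H^{-1}}+\Big|\int g\,\widehat\varrho/w\Big|.$$

### 4.3. Study of the estimator risk

**Theorem 4.2.** *In the Brownian case, let $s\ge1$ be an integer and $I$ a compact interval of positive length. For $T$ large,*

$$\sup_{(b,\phi)\in\mathcal C_s}\mathbb E\int_I(\widehat b-b)^2\lesssim T^{-2s/(2s+1)}.$$

*No estimator based on a fixed number of paths has a maximal risk of smaller order, even if $\phi=0$ is known and $S$ is observed.*

## 5. Estimation method for the interaction

### 5.1. Definition of the estimator

For real $\gamma\ge1$, let $W^\gamma$ be the Sobolev–Hermite space, which we equip with the norm

$$\|v\|_\gamma^2=\int(1+|x|^{2\gamma})v(x)^2dx+\int|\xi|^{2\gamma}|v^*(\xi)|^2d\xi.$$

Let $\mathcal D_\gamma$ be the set of pairs satisfying [A1] with $\phi(x)=cx+\psi(x)$ for some $c$, where $\|\psi\|_\gamma\le L$. Set $b^\circ(x)=b(x)-b(0)+cx$. The parameter $\theta=(b^\circ,\psi)$ is invariant under (3.3), and has norm at most $4L$ in $\mathcal H=\mathcal G\times W^\gamma$.

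Let $k^j_t\in\mathcal H$ represent the linear form $D^j_t$. Define an operator and a vector by

$$\widehat{\mathbf V}\vartheta=\frac1{2T}\int_0^TD^3_t(\vartheta)\,k^4_t\,dt,\qquad\widehat{\mathbf Z}=-\frac1{2T}\int_0^Tk^4_t\,d(X^1_t-X^2_t).\tag{5.1}$$

The estimator $\widehat\theta=(\widehat b^\circ,\widehat\psi)$ minimizes $\|\widehat{\mathbf V}\vartheta-\widehat{\mathbf Z}\|_{\mathcal H}$ over $\|\vartheta\|_{\mathcal H}\le4L$. It uses no information on $S$.

### 5.2. Study of the estimator risk

The following inequality takes the place of an eigenvalue assumption. It allows $\nu^*$ to have real zeros.

**Proposition 5.1.** *Let $\nu$ be a signed measure of total mass zero. Assume that, for some $M\ge1$, $|\int x\,d\nu|\ge1/M$ and $\int e^{zx}|\nu|(dx)\le Me^{Mz^2}$ for all real $z$. There exist $C,R_0$, depending only on $M$ and $\gamma$, such that for $R\ge R_0$ and $\|v\|_\gamma\le M$,*

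$$\min_{a\in\mathbb R}\int_{-4R}^{4R}|v\star\nu-a|\le e^{-R}\quad\Longrightarrow\quad\|v\|\le CR^{-\gamma/3}.$$

With $\bar m=T^{-1}\int_0^Tm_tdt$ and $\delta>0$, consider the condition

$$\frac1T\int_0^T(m_t-\bar m)^2dt\ge\delta,\qquad\frac1T\int_0^Tm_t^4dt\le\frac1\delta.\tag{5.2}$$

**Theorem 5.2.** *Let $\gamma\ge1$, let $I$ be a compact interval of positive length, and let $T$ be large.*

*(i) Uniformly over $(b,\phi)\in\mathcal D_\gamma$ and over the paths $S$ for which (5.2) holds,*

$$\mathbb E\Big[\|\widehat\psi-\psi\|^2+\min_a\int_I(\widehat b^\circ-b^\circ-a)^2\ \Big|\ S\Big]\lesssim(\log T)^{-\gamma/3}.$$

*In the Brownian case, the unconditional risk satisfies this bound without assuming (5.2).*

*(ii) For any shock satisfying [A2], every estimator $\widetilde\psi$ based on a fixed number of paths satisfies*

$$\sup_{\mathcal D_\gamma}\mathbb E\|\widetilde\psi-\psi\|^2\gtrsim(\log T)^{-\gamma/3}.$$

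*This remains true if $S$ is observed and $b(x)=Kx$ is known. It also holds on $\mathcal C_s\cap\mathcal D_\gamma$ for $s\le\gamma$.*

Theorems 4.2 and 5.2 combine as follows.

**Corollary 5.3.** *In the Brownian case, for an integer $1\le s\le\gamma$, the minimax risks from four paths over $\mathcal C_s\cap\mathcal D_\gamma$ are*

$$\inf_{\widetilde b}\sup\mathbb E\int_I(\widetilde b-b)^2\asymp T^{-2s/(2s+1)},\qquad\inf_{\widetilde\psi}\sup\mathbb E\|\widetilde\psi-\psi\|^2\asymp(\log T)^{-\gamma/3}.$$

*The least squares slope of $\widehat b^\circ-\widehat b$ on $I$ estimates $c$ with quadratic risk $\lesssim(\log T)^{-\gamma/3}$.*

## 6. Concluding remarks

Without a shock, joint estimation of $(b,\phi)$ in stationary regime is impossible. With Brownian common noise of any positive intensity it is possible, at very different rates for the two functions. Our constants depend on $\sigma_0$, and by Remark 3.1 no consistent procedure exists at $\sigma_0=0$.

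Several restrictions remain. Our coefficients are globally Lipschitz, whereas [9] allows polynomial growth. The estimators use the smoothness indices and $L$, and the loss for $b$ is local. We have not determined the smallest number of paths that attains the rates. Discrete observations, finite particle systems and higher dimensions are not treated.

## 7. Proofs

We use three classical facts.

- **(F1)** Suppose a Wiener functional $Z$ changes by at most $C\|\eta\|$ when $\int\eta$ is added to the Brownian path. Then $\mathbb Ee^{z(Z-\mathbb EZ)}\le e^{C^2z^2/2}$. Its distribution function satisfies $\Phi^{-1}(F_Z(x+Ct))\ge\Phi^{-1}(F_Z(x))+t$ for $t\ge0$, where $\Phi$ is the standard normal distribution function [13].
- **(F2)** For adapted $g$, the law of $W+\int g$ has relative entropy at most $\frac12\mathbb E\int g^2$ with respect to Wiener measure [14].
- **(F3)** If $\mathbb E\,\mathrm{TV}(\mathrm{Law}(\zeta'\mid\zeta),\mathrm{Law}(\zeta'))=\beta$, there is a copy of $\zeta'$ that is independent of $\zeta$ and differs from $\zeta'$ with probability $\beta$ [15].

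### 7.1. Proof of Proposition 2.1

Fix $S$. Let $X'$ solve (1.1), and let $X$ solve it with the same noises and an additional drift $e_t$. Put $Z=X-X'$, and denote independent copies by bars. Since $\phi$ is odd, the interaction contributes to $\frac12\frac d{dt}\mathbb EZ^2$ the amount

$$-\tfrac12\mathbb E\big[(Z-\bar Z)\big(\phi(X-\bar X)-\phi(X'-\bar X')\big)\big]\le\lambda\,\mathrm{Var}(Z).$$

The potential contributes at most $-K\mathbb EZ^2$. Hence, with $\|\cdot\|_2$ the norm of $\mathbb L^2(\mathbb P)$,

$$\|Z_t\|_2\le e^{-\kappa(t-r)}\|Z_r\|_2+\int_r^te^{-\kappa(t-\tau)}\|e_\tau\|_2\,d\tau.\tag{7.1}$$

Letting $r\to-\infty$ gives uniqueness.

For existence, let $O$ be the stationary solution of $dO=-O\,dt+\sigma dW$. Then $S+O$ solves (1.1) with an additional drift of polynomially growing norm. By (7.1), the solutions started from $0$ at time $-n$ have polynomially bounded second moments, uniformly in $n$. By (7.1) again, they form a Cauchy sequence. The limit is a solution depending only on past increments, and stationarity follows from uniqueness.

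Adding $\int\eta$ to $W$ changes $X_t$ by at most $\sigma\int_{-\infty}^te^{-\kappa(t-\tau)}|\eta_\tau|d\tau\lesssim\|\eta\|$. So (F1) gives the first bound in (2.2).

For the second, we use the shift coupling of [16]. On $[t-1,t]$, the process $X_\tau+(\tau-t+1)h$ solves the equation with drift $-A_\tau$ and an additional drift bounded by $(1+2L)|h|$. By Girsanov's theorem, the law of $X_t+h$ has a density with respect to $\mu_t$, of $\mathbb L^2(\mu_t)$-norm at most $e^{Ch^2}$. This proves the second bound and shows that $\mu_t$ has full support.

It also shows that $\mu_t$ and its translate by $h$ are at total variation distance $\lesssim|h|$. Hence $\mu_t$ has a density of total variation at most $C$, which is therefore bounded by $C$. □

### 7.2. Proof of Proposition 2.2

By (7.1) with $e=\sigma_0\eta$, adding $\int\eta$ to $B$ changes $A_t(x)$ by at most $C\|\eta\|$, uniformly in $(t,x)$. Since $A_t'\ge\kappa$, it changes $X_0$ by at most $C\|\eta\|$. Thus (F1) applies to $X_0$ as a functional of $(W,B)$.

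Stationarity and (2.1) give $\mathbb Eb(X_0)=0$. Hence $|b(\mathbb EX_0)|\lesssim1$, so $|\mathbb EX_0|\lesssim1$ and the exponential moment follows. By (2.1) again,

$$2\,\mathrm{Var}(m_0)^{1/2}\ge\|m_t-m_0\|_2\ge\sigma_0\sqrt t-Ct.$$

A small fixed $t$ gives the lower bound on the variance.

The second part of (F1) gives $\rho\gtrsim\Phi'(\Phi^{-1}(F))\gtrsim F(1-F)$. Averaging (2.2) over $S$ yields

$$\mathbb P(X_0+h>x)\le e^{Ch^2}(1-F(x))^{1/2}.$$

With $h=|x|+C$ we obtain $1-F(x)\gtrsim e^{-Cx^2}$. The same argument applies to $F$.

Finally, integrating the stationary Fokker–Planck equation once gives

$$\tfrac12(\sigma^2+\sigma_0^2)\rho'(x)=-\mathbb E[A_0(x)\mu_0(x)].$$

Here $|A_0(x)|\lesssim\langle x\rangle+|m_0|$. Since $\mu_0\le C$, we have $\mathbb E[|m_0|\mu_0(x)]\le R\rho(x)+Ce^{-c_0R^2}$ for every $R>0$. Taking for $R$ a large multiple of $\langle x\rangle$ proves the last bound in (2.3). □

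### 7.3. Proof of Proposition 2.3

Let $X,\widetilde X$ be driven by the same $W$ and the same fixed increments of $S$, with deterministic $2L$-Lipschitz drifts $-A_t,-\widetilde A_t$. We claim that the divergence of their laws on $[t_0,t_1]$ satisfies

$$\mathrm{KL}\lesssim\mathbb E|X_{t_0-1}-\widetilde X_{t_0-1}|^2+\int_{t_0-1}^{t_1}\mathbb E|(A_t-\widetilde A_t)(X_t)|^2dt.\tag{7.2}$$

Indeed, the process $X_t+(t_0-t)^+(\widetilde X-X)_{t_0-1}$ starts from $\widetilde X_{t_0-1}$ and equals $X$ after $t_0$. It solves the equation of $\widetilde X$ with an additional adapted drift bounded by

$$|(A_t-\widetilde A_t)(X_t)|+(1+2L)|X_{t_0-1}-\widetilde X_{t_0-1}|\mathbf 1_{t<t_0}.$$

So (7.2) follows from (F2), applied conditionally on the past at time $t_0-1$.

*(i)* Replace the increments of all noises before time $r$ by independent copies. The resulting paths $\widetilde X^i$ have the original law and are independent of the original past. By (7.1), applied given both shocks, and by the moment bounds above,

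$$\mathbb E|X^i_t-\widetilde X^i_t|^2+\mathbb E\|A_t-\widetilde A_t\|_\infty^2\lesssim e^{-2\kappa(t-r)},\qquad t\ge r.$$

Apply (7.2) to the four paths, given both shocks and both pasts. Pinsker's inequality and the convexity of total variation show that, for $n'\ge n+3$, the coefficient $\beta$ of (F3) for $(\zeta_n,\zeta_{n'})$ is $\lesssim e^{-\kappa(n'-n)}$. For the centred variables, (F3) and Hölder's inequality give

$$|\mathbb E\langle\zeta_n,\zeta_{n'}\rangle|\le2\beta^{1/2}(\mathbb E\|\zeta_n\|^4\,\mathbb E\|\zeta_{n'}\|^4)^{1/4}.$$

We bound the terms with $|n-n'|\le2$ by Cauchy–Schwarz and sum over $n,n'$.

*(ii)* Condition on $S$ and put $\varepsilon_t=\|u+v\star\mu_t\|_{\mathbb L^2(\mu_t)}$. The process $X$ solves the second equation with an additional drift of norm $\varepsilon_t$. Therefore

$$d_t:=\|X_t-\widetilde X_t\|_2\le\int_{-\infty}^te^{-\kappa(t-\tau)}\varepsilon_\tau d\tau,\qquad\|(A_t-\widetilde A_t)(X_t)\|_2\le\varepsilon_t+Ld_t.$$

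Insert these bounds in (7.2), add over the $k$ conditionally independent paths, and average over $S$. □

### 7.4. Proof of Theorem 3.2

Set $(u,v)=(\tilde b-b,\tilde\phi-\phi)$. The variables $D^j_t(u,v)$ and $A^1_t-A^2_t$ are bounded by $C|X^1_t-X^2_t|$, whose moments are bounded by (2.2). Hence, by (3.1),

$$\lim_{t\downarrow0}\frac1t\mathbb E\big[D^4_0(u,v)\big((X^1-X^2)_t-(X^1-X^2)_0\big)\big]=-\mathbb E[D^4_0(u,v)D^3_0(b,\phi)].$$

The same identity holds with $(\tilde b,\tilde\phi)$, under the same law of the four paths. Subtracting and using (3.2), we get $\mathbb E\,\mathrm{Var}_{\mu_0}(u+v\star\mu_0)=0$. Since $\mu_0$ has full support, $u+v\star\mu_0$ is almost surely a constant function.

The measure $\mu_0$ is not deterministic, since otherwise stationarity and (2.1) would give $S_t=t\int b\,d\mu_0$. So there is a difference $\nu\ne0$ of two realizations of $\mu_0$ such that $v\star\nu$ is constant.

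Let $c$ be the asymptotic slope of $v$, fix $y$, and set $g=v(\cdot+y)-v-cy$. Then $g$ vanishes at infinity and $g\star\nu=0$. By (2.2), $\nu^*$ is a nonzero entire function, so the spectrum of $g$ is locally finite.

Take a Schwartz function $\chi$ with compact spectrum. Then $g\star\chi$ has finite spectrum, so it is an exponential polynomial with real frequencies. It vanishes at infinity and is therefore zero. As $\chi$ is arbitrary, $g=0$. Thus $v(y)=cy$ and $u(x)+cx$ is constant, which is (3.3).

In the Brownian case, (2.1) gives

$$\lim_{t\downarrow0}t^{-1}\mathbb E[u(X^2_0)(X^1_t-X^1_0)]=-\mathbb E[u(X^2_0)b(X^1_0)],$$

and likewise with $\tilde b$. As $u$ is affine, subtraction yields $0=\mathbb E[u(X^1_0)u(X^2_0)]=\mathbb E[u(m_0)^2]$. Since $\mathrm{Var}(m_0)>0$, we conclude that $u=0$. □

### 7.5. Proof of Proposition 4.1

*The equations.* Consider the sequences $\boldsymbol\rho=(\rho_k)_{k\ge1}$ and $\mathbf q(r)=(q_k(r))_{k\ge1}$ of functions on $\mathbb R^k$ defined by

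$$\rho_k=\mathbb E[\mu_0^{\otimes k}],\qquad q_k(r)=\mathbb E[(m_r-m_0)\mu_r^{\otimes k}],\quad0\le r\le1.$$

With $\mathsf T=\sum_i\partial_i$, let $\mathcal L=\mathcal L_0+\mathcal L_1$, where

$$(\mathcal L_0\mathbf q)_k=\tfrac12\Big(\sigma^2\sum_i\partial_i^2+\sigma_0^2\mathsf T^2\Big)q_k,$$

$$(\mathcal L_1\mathbf q)_k=\sum_i\partial_i\Big[b(x_i)q_k+\int\phi(x_i-y)q_{k+1}(x,y)dy\Big].$$

For a test function $G$, apply Itô's formula to $G(X^1_r,\dots,X^k_r)$ and to its product with $m_r-m_0$. By (2.1) and stationarity, in the sense of distributions,

$$\mathcal L\boldsymbol\rho=0,\qquad\mathbf q'=\mathcal L\mathbf q+\mathbf p^0,\qquad\mathbf q(0)=0,$$

where

$$p^0_k=-\int b(y)\rho_{k+1}(\cdot,y)dy-\sigma_0^2\mathsf T\rho_k.$$

*The spaces.* Let $\mathcal E^\alpha$ be the Fréchet space of sequences $(g_k)$ with seminorms $\|Pg_k\|_{H^\alpha(\mathbb R^k)}$, for $k\ge1$ and $P$ a polynomial. Below, "bounded" means that each seminorm is bounded uniformly over $\mathcal C_s$ and $r\in[0,1]$. No uniformity in $k$ is needed, because every induction has finitely many steps.

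A bounded function with $s$ bounded derivatives is a multiplier of $H^\alpha$ for $|\alpha|\le s$, by duality and interpolation. This applies to $b(x_i)$ and $\phi(x_i-y)$ after division by $1+|x|^2+y^2$. Integration in $y$ preserves $\mathcal E^\alpha$, by duality with the bounded map $G(x)\mapsto G(x)/w(y)$ on $H^{-\alpha}$. Hence

$$\mathcal L_1:\mathcal E^\alpha\to\mathcal E^{\alpha-1}\ \text{ is continuous for }|\alpha|\le s.\tag{7.3}$$

The operator $\mathcal L_0$ is elliptic with constant coefficients, and polynomials act as derivatives on the Fourier side. So $(1-\mathcal L_0)^{-1}$ maps $\mathcal E^\alpha$ to $\mathcal E^{\alpha+2}$. For $a\ge0$ and $t\le1$, $e^{t\mathcal L_0}$ maps $\mathcal E^\alpha$ to $\mathcal E^{\alpha+a}$ with bounds $O(t^{-a/2})$.

*Regularity.* Since $\mu_t\le C$ and all moments are bounded, $\boldsymbol\rho$ and $\mathbf q(r)$ are bounded in $\mathcal E^0$. Iterating $\boldsymbol\rho=(1-\mathcal L_0)^{-1}(\boldsymbol\rho+\mathcal L_1\boldsymbol\rho)$ shows that $\boldsymbol\rho$ is bounded in $\mathcal E^{s+1}$. This gives the first bound of (4.2), and shows that $\mathbf p^0$ is bounded in $\mathcal E^s$.

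Duhamel's formula reads

$$\mathbf q(r)=\int_0^re^{t\mathcal L_0}\big(\mathcal L_1\mathbf q(r-t)+\mathbf p^0\big)dt.$$

By (7.3) and the choice $a=3/2$, each use of this formula gains half a derivative. So $\mathbf q$ is bounded in $\mathcal E^{3/2}$, and $\mathbf p:=\mathbf q'=\mathcal L\mathbf q+\mathbf p^0$ is bounded in $\mathcal E^{-1/2}$. By interpolation, $\mathbf q$ is continuous in $\mathcal E^1$, and so $\mathbf p$ is continuous in $\mathcal E^{-1}$.

As $s\ge1$, we may differentiate Duhamel's formula:

$$\mathbf p(r)=e^{r\mathcal L_0}\mathbf p^0+\int_0^re^{t\mathcal L_0}\mathcal L_1\mathbf p(r-t)dt.$$

The same iteration, from $\alpha=-1$ to $\alpha=s$, shows that $\mathbf p$ is continuous and bounded in $\mathcal E^s$. It solves $\mathbf p'=\mathcal L\mathbf p$. By (7.3), $\mathbf q^{(s+1)}=\mathcal L^s\mathbf p$ is then continuous and bounded in $\mathcal E^{-s}$.

*Conclusion.* By stationarity and conditional independence,

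$$\Theta_\xi(r)=\iint f_\xi(x)[b(x)+\phi(x-y)]\,q_2(r)(x,y)\,dxdy.$$

Multiplication by $b(x)+\phi(x-y)$ and integration in $y$ preserve the regularity $\mathcal E^{-s}$. Thanks to the polynomial weights, evaluation of the Fourier transform at a point is continuous for this topology. So $\Theta_\xi$ is $C^{s+1}$ and the second bound of (4.2) holds.

To compute $\Theta'_\xi(0)$, replace $q_2(r)$ by $p^0_2$ and integrate by parts. Since $\mathsf T[\phi(x-y)]=0$,

$$\Theta_\xi'(0)=-\Lambda_\xi(b)+\sigma_0^2\,\mathbb E[f'_\xi(X^1_0)A^1_0+f_\xi(X^1_0)b'(X^1_0)].$$

This is (4.1). □

### 7.6. Proof of Theorem 4.2

For a function $z$ of $\xi$, write $|z|_-^2=\int|z_\xi|^2\langle\xi\rangle^{-2}d\xi$. Note that $h^{2s}=1/(Th)$.

All variances below are bounded by cutting $[0,T]$ into unit intervals and applying Proposition 2.3(i). The fourth moments of the pieces are controlled by the Burkholder–Davis–Gundy inequality and Proposition 2.2.

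*The pilot estimator.* Set

$$\widehat\Lambda_\xi(g)=-\frac1T\int_0^Tf_\xi(X^1_t)g(X^2_t)dX^1_t,$$

$$\eta_\xi=\sup_{\mathcal B^3}|\widehat M_\xi-\mathbb E\widehat M_\xi|+\sup_{\mathcal B}|\widehat\Lambda_\xi-\Lambda_\xi|.$$

The linear and bilinear forms involved are time averages with values in the complexifications of $\mathcal G$, $\mathcal G^2$ and $\mathcal G^2\otimes\mathcal G$. The norms of their integrands are bounded by polynomials in the $|X^i_t|$, uniformly in $\xi$. Hence $\mathbb E\eta_\xi^2\lesssim1/T$.

By (2.1) and conditional independence,

$$\mathbb E\widehat M_\xi(g_1,g_2,g)=\mathbb E\big[f_\xi(X^1_0)\,[g_1(X^1_0)+g_2(X^1_0-X^3_0)]\,(g-b)(X^2_0)\big].$$

This vanishes for $g=b$, and equals $\Lambda_\xi(g-b)$ for $(g_1,g_2)=(b,\phi)$. The definition of $\check b$ thus gives $|\Lambda(\check b-b)|_-\le2|\eta|_-+1/T$. Consequently,

$$\mathbb E|\widehat\Lambda(\check b)-\widehat\Lambda(b)|_-^2\lesssim1/T.$$

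At this cost, we replace $\check b$ by $b$ in $\widehat Y$ for the next two steps.

*Variance.* We have $\mathbb E|J^\xi_t|^8\lesssim\Delta_\xi^{-4}$ and $|f_\xi'|\lesssim\langle\xi\rangle w$. So $\mathrm{Var}\,\widehat Y^*(\xi)\lesssim T^{-1}(\Delta_\xi^{-1}+\langle\xi\rangle^2)$, and

$$\mathbb E|\widehat Y^*-\mathbb E\widehat Y^*|_-^2\lesssim\frac1T\int_{|\xi|\le1/h}\big(h^{-1}\langle\xi\rangle^{-1-1/(2s)}+1\big)d\xi\lesssim\frac1{Th}.$$

*Bias.* By (4.2), $Y$ is bounded in $H^{s-1}$. The frequencies $|\xi|>1/h$ therefore contribute $\lesssim h^{2s}$ to the squared bias. For $|\xi|\le1/h$, (4.1) gives

$$\sigma_0^2(\mathbb E\widehat Y^*-Y^*)(\xi)=\sum_{l=1}^s(-1)^{l-1}\binom sl\frac{\Theta_\xi(l\Delta_\xi)}{l\Delta_\xi}-\Theta'_\xi(0).$$

We have $\Theta_\xi(0)=0$, and $\sum_{l=1}^s(-1)^{l-1}\binom sll^j=\mathbf 1_{j=0}$ for $0\le j<s$. By Taylor's formula, the right-hand side has modulus

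$$\lesssim\Delta_\xi^{s-1}\int_0^{s\Delta_\xi}|\Theta_\xi^{(s+1)}(r)|dr.$$

On the block $2^j\le\langle\xi\rangle<2^{j+1}$, we have $\Delta_\xi\le h2^{-j(1-1/(2s))}$. By Minkowski's inequality and (4.2), the $|\cdot|_-$-norm of the bias on this block is

$$\lesssim\big(h2^{-j(1-1/(2s))}\big)^s\,2^{j(s-1)}=h^s2^{-j/2}.$$

The squares sum to $O(h^{2s})$.

The estimator $\widehat\varrho$ has integrated variance $\lesssim1/(Th)$ and squared bias $\lesssim h^{2s+2}$. We have proved

$$\mathbb E\|\widehat Y-Y\|^2_{H^{-1}}+\mathbb E\|\widehat\varrho-\varrho\|^2\lesssim h^{2s}.\tag{7.4}$$

*Inversion.* Let $\Gamma_0(g)=\|(g-b)'\varrho\|_{H^{-1}}+|\int(g-b)\rho|$. Since $\int b\rho=0$,

$$\sup_{\mathcal B}|\Gamma-\Gamma_0|\lesssim\|\widehat Y-Y\|_{H^{-1}}+\|\widehat\varrho-\varrho\|.$$

As $\Gamma_0(b)=0$, (7.4) gives $\mathbb E\Gamma_0(\widehat b)^2\lesssim h^{2s}$.

Put $u=\widehat b-b$. Take $\chi$ supported in $I$ with $\|\chi\|=1$. Set $\bar\chi=\int\chi$ and $\Psi(x)=\int_x^\infty(\chi-\bar\chi\rho)$. Integration by parts gives

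$$\int u\chi=\bar\chi\int u\rho+\int(u'\varrho)\,\frac\Psi\varrho.$$

To the left of $I$, $\Psi=\bar\chi F$, and to its right, $\Psi=-\bar\chi(1-F)$. So (2.3) yields $|\Psi|\lesssim\rho$ and $|\Psi'|\lesssim(1+|\chi|)\rho$. Using the bound on $\rho'/\rho$, we get

$$|\Psi/\varrho|+|(\Psi/\varrho)'|\lesssim(\langle x\rangle+|\chi|)/w.$$

Thus $\|\Psi/\varrho\|_{H^1}\lesssim1$. Taking the supremum over $\chi$ gives $\|u\|_{\mathbb L^2(I)}\lesssim\Gamma_0(\widehat b)$, and the upper bound follows.

*Lower bound.* Take $\phi=0$ and

$$b_\tau(x)=\tfrac12(K+L)x+\epsilon h^s\sum_j\tau_j\chi((x-x_j)/h),\qquad\tau_j\in\{0,1\}.$$

Here $\chi$ is a smooth bump, and the $\asymp1/h$ summands have disjoint supports in $I$. For small $\epsilon$, these pairs lie in $\mathcal C_s$.

Changing one $\tau_j$ changes $b_\tau$ by $\asymp\epsilon^2h^{2s+1}$ in squared norm. By Proposition 2.3(ii) and $\mu_t\le C$, the corresponding divergence for $k$ paths is $\lesssim k\epsilon^2Th^{2s+1}=k\epsilon^2$. Assouad's lemma [17, Thm. 2.12] gives a risk $\gtrsim h^{2s}$. □

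### 7.7. Proof of Proposition 5.1

Set $\omega=R^{1/3}$. All terms $o(R)$ depend only on $M$ and $\gamma$.

*Factorization.* The function $\nu^*$ is entire, with $|\nu^*(z)|\le Me^{M|z|^2}$, $\nu^*(0)=0$ and $|(\nu^*)'(0)|\ge1/M$. Write

$$\nu^*(z)=zP(z)G(z),$$

where $P$ is the monic polynomial whose roots are the zeros of $\nu^*(z)/z$ in $|z|\le8\omega$, with multiplicity. By Jensen's formula, its degree $n$ is $\lesssim\omega^2$.

On $|z|=9\omega$ we have $|zP(z)|\ge1$, so $|G|\le e^{C\omega^2}$ in this disc. Also $|G(0)|\ge M^{-1}(8\omega)^{-n}$. Harnack's inequality for $C\omega^2-\log|G|$ on $|z|<8\omega$ gives

$$|1/G(z)|\le e^{C\omega^2\log R}=e^{o(R)},\qquad|z|\le4\omega.$$

*An approximate differential equation.* Let $N=\lfloor R\rfloor$. Let $\chi$ be the convolution of $\mathbf 1_{[-2\omega,2\omega]}$ with $N$ uniform densities on $[-\omega/N,\omega/N]$ (the classical Ehrenpreis cutoff). It equals $1$ on $[-\omega,\omega]$, vanishes outside $[-3\omega,3\omega]$, and satisfies $|\chi^{(j)}|\le(N/\omega)^j$ for $j\le N$.

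Define $v_\omega$ and $k$ by $v_\omega^*=\chi v^*$ and $k^*(\xi)=\xi\chi(\xi)/G(\xi)$. Then $\int k=0$. Cauchy's estimates and $N$ integrations by parts give

$$|k(x)|\le e^{o(R)}\min\{1,(2N/(\omega|x|))^N\}.$$

In particular, $\int_{|x|\ge2R}|k|\le e^{-R}$ for large $R$.

Let $a$ attain the minimum in the hypothesis. With $\mathsf D=i\,d/dx$ and $Q(z)=z^2P(z)$,

$$Q(\mathsf D)v_\omega=k\star(v\star\nu-a).$$

Since $\gamma\ge1$, the function $v\star\nu$ is bounded by a constant, and hence so is $a$. Splitting the convolution at $\pm2R$, we obtain $|Q(\mathsf D)v_\omega|\le e^{-R+o(R)}$ on $\mathcal J=[-2R,2R]$.

For $z\in\mathbb C$, the equation $(\mathsf D-z)y=g$ has a solution on $\mathcal J$ with $\sup|y|\le4R\sup|g|$. It is obtained by integrating from the endpoint for which the exponential kernel has modulus at most one. Doing this for the $n+2$ roots of $Q$, we can write on $\mathcal J$

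$$v_\omega=f+y,\qquad Q(\mathsf D)f=0,\qquad\sup|y|\le(4R)^{n+2}e^{-R+o(R)}\le e^{-R/2}.$$

*Solutions cannot concentrate.* We use an argument of Borwein and Erdélyi [18]. The space $E=\ker Q(\mathsf D)$ is translation invariant and has dimension $n+2$. Let $(f_j)$ be an orthonormal basis of $E$ in $\mathbb L^2(-R/2,R/2)$. At some point $x_0$ of this interval, $\sum_j|f_j(x_0)|^2\le(n+2)/R$. The Cauchy–Schwarz inequality, applied to the translates of $f$, gives

$$|f(x)|^2\le\frac{n+2}R\int_{\mathcal J}|f|^2,\qquad|x|\le R.$$

With $\ell=R/(8(n+2))\gtrsim\omega$, this yields $\|f\|_{\mathbb L^2(-\ell,\ell)}\le\frac12\|f\|_{\mathbb L^2(\mathcal J)}$.

Finally, $\|v\mathbf 1_{|x|>\ell}\|+\|v-v_\omega\|\lesssim\omega^{-\gamma}$ and $\|v_\omega\|\le\|v\|$. Therefore

$$\|v\|\le\|v_\omega\|_{\mathbb L^2(-\ell,\ell)}+C\omega^{-\gamma}\le\tfrac12\|v\|+C\sqrt R\,e^{-R/2}+C\omega^{-\gamma},$$

which proves the result. □

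### 7.8. Proof of Theorem 5.2(i)

Fix $S$ satisfying (5.2), and set $\mathbf V=\mathbb E\widehat{\mathbf V}$. We have

$$\|k^j_t\|_{\mathcal H}\lesssim(\langle X^1_t\rangle+\langle X^2_t\rangle)\langle X^1_t-X^2_t\rangle^{1/2}.$$

By (2.2), every $\mathbb L^p$-norm of this quantity is $\lesssim\langle m_t\rangle$. By (3.1), $\widehat{\mathbf V}\theta-\widehat{\mathbf Z}$ is centred. Proposition 2.3(i) and (5.2) give, with HS the Hilbert–Schmidt norm,

$$\mathbb E\|\widehat{\mathbf V}-\mathbf V\|_{\rm HS}^2+\mathbb E\|\widehat{\mathbf V}\theta-\widehat{\mathbf Z}\|_{\mathcal H}^2\lesssim T^{-2}\int_0^T\langle m_t\rangle^4dt\lesssim1/T.$$

Write $e=(u,v)=\widehat\theta-\theta$. Then $\|e\|_{\mathcal H}\le8L$ and $\|\widehat{\mathbf V}e\|_{\mathcal H}\le2\|\widehat{\mathbf V}\theta-\widehat{\mathbf Z}\|_{\mathcal H}+1/T$. Hence $\mathbb E\langle\mathbf Ve,e\rangle\lesssim T^{-1/2}$. By (3.2), outside an event of probability $\lesssim T^{-1/4}$,

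$$\langle\mathbf Ve,e\rangle=\frac1T\int_0^T\mathrm{Var}_{\mu_t}(u+v\star\mu_t)dt\le T^{-1/4}.$$

The loss is bounded, so that event is negligible.

Draw $t,t'$ independently and uniformly in $[0,T]$. By (5.2) and the Paley–Zygmund inequality, $(m_t-m_{t'})^2\ge\delta$ with probability at least $\delta^3/16$. By Markov's inequality, there is such a pair for which also

$$|m_\tau|\lesssim1,\qquad\mathrm{Var}_{\mu_\tau}(u+v\star\mu_\tau)\lesssim T^{-1/4},\qquad\tau\in\{t,t'\}.$$

Let $a_\tau$ be the $\mu_\tau$-mean of $u+v\star\mu_\tau$. Integrating the second bound of (2.2) over $|h|\le8R$ gives, for large $R$,

$$\int_{-4R}^{4R}|u+v\star\mu_\tau-a_\tau|\lesssim e^{CR^2}T^{-1/8}.\tag{7.5}$$

Take for $R$ a small multiple of $\sqrt{\log T}$, so that the left-hand side is at most $T^{-1/10}\le e^{-R}/2$. Taking the difference between the two times eliminates $u$. Proposition 5.1 with $\nu=\mu_t-\mu_{t'}$ then gives $\|v\|^2\lesssim(\log T)^{-\gamma/3}$.

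The integrand in (7.5) is bounded on $I$, and $\|v\star\mu_t\|\le\|v\|$. So $\int_I(u-a_t)^2\lesssim\|v\|^2+T^{-1/10}$, which completes the conditional bound.

In the Brownian case, $m_t^j=\mathbb E[X^1_t\cdots X^j_t\mid S]$ for $j\le4$. By Proposition 2.3(i), the time averages of $m_t,m_t^2,m_t^4$ have variance $\lesssim1/T$. By Proposition 2.2, (5.2) therefore holds for a fixed $\delta$ with probability $1-O(1/T)$. □

### 7.9. Proof of Theorem 5.2(ii)

Take $b(x)=Kx$. Rescaling space changes the norms only by constants, so we may assume $\sigma^2=2K$. Let $\varphi$ be the standard normal density. For a large integer $n$, set

$$\omega^2=200n,\qquad t_k=\frac13+\frac k{6n},\qquad y_k=t_k\omega,\qquad1\le k\le n.$$

*Step 1: a density whose Fourier transform has a zero of high order.* For $\alpha\in\mathbb R^n$ with $\sum_k|\alpha_k|\le2\cdot50^n$, put

$$U(x)=\sum_ka_k\cos(y_kx),\qquad a_k=2\alpha_ke^{y_k^2/2-\omega y_k}.$$

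Then $\|U\|_\infty\le\sum_k|a_k|\le4\cdot50^ne^{-5\omega^2/18}\le1$.

Let $H(\zeta)=e^{\zeta^2/2}(\varphi e^U)^*(\zeta)$. The term $1+U$ of $e^U$ contributes $1+\sum_ka_ke^{-y_k^2/2}\cosh(\zeta y_k)$ to $H$. The rest contributes at most $\|U\|_\infty^2e^{(\mathrm{Re}\,\zeta)^2/2}$ in modulus. Hence

$$H(\omega+z/\omega)=1+\sum_k\alpha_ke^{t_kz}+\mathcal R_\alpha(z),$$

where, for $|z|\le n$ and $n$ large,

$$|\mathcal R_\alpha(z)|\le16\cdot2500^ne^{2n-\omega^2/18}+2\cdot50^ne^{n-2\omega^2/3}\le1.$$

By Cauchy's estimates, the real numbers $\mathcal R_\alpha^{(j)}(0)$, $j<n$, have modulus at most $1$. Define $\alpha'$ by the Vandermonde system

$$\sum_k\alpha'_kt_k^j=-\mathbf 1_{j=0}-\mathcal R^{(j)}_\alpha(0),\qquad0\le j<n.$$

Lagrange interpolation gives

$$\sum_k|\alpha_k'|\le2\sum_k\prod_{l\ne k}\frac{1+t_l}{|t_k-t_l|}\le2\,\frac{(18n)^{n-1}}{(n-1)!}\le2\cdot50^n.$$

By Brouwer's theorem, the continuous map $\alpha\mapsto\alpha'$ has a fixed point. For this choice, the even density $\pi\propto\varphi e^U$ satisfies $\pi\lesssim\varphi$, and $\pi^*$ vanishes to order at least $n$ at $\pm\omega$.

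*Step 2: a model with this profile.* Since $\|U\|_\infty=o(e^{-\omega^2/8})$, we have $\pi^*(y_k)\ge\frac12e^{-\omega^2/8}$. Set

$$\psi_*(x)=K\sum_k\frac{a_ky_k}{\pi^*(y_k)}\sin(y_kx).$$

This odd function, and each of its derivatives of fixed order, is uniformly $O(e^{-n})$. So $(b,\psi_*)$ satisfies [A1]. Moreover,

$$b+\psi_*\star\pi=K(x-U')=-\tfrac12\sigma^2\pi'/\pi.$$

By uniqueness, the solution of (1.1) for this pair is $m_t$ plus a stationary diffusion of law $\pi$, where $dm_t=-Km_tdt+dS_t$. Thus $\mu_t=\pi(\cdot-m_t)$, whatever the shock.

*Step 3: two hypotheses.* Fix a nonzero, real, even Schwartz function $g$ with spectrum in $[-1,1]$. All its derivatives are bounded by one constant. Its Taylor polynomial $p_n$ at $0$ of order $n-1$ therefore satisfies $|p_n(y)|\lesssim e^{|y|}$ on $\mathbb R$. For each fixed $j$,

$$\sup_{|y|\le n/10}|p_n^{(j)}(y)-g^{(j)}(y)|=O((e/10)^n).$$

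Let $\chi$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Then $\chi(10y/n)p_n(y)$ converges to $g(y)$ in the Schwartz space. Define

$$P_n(x)=\epsilon\,n^{-\gamma/2-1/4}p_n(x/\sqrt n)\sin(\omega x),$$

$$\psi_j(x)=\chi(10xn^{-3/2})\,[\psi_*(x)+jP_n(x)],\qquad j=0,1.$$

These functions are odd. Since $\omega\asymp\sqrt n$, a change of scale gives

$$\|\psi_0\|_\gamma\to0,\qquad\|\psi_1-\psi_0\|_\gamma\lesssim\epsilon,\qquad\|\psi_1-\psi_0\|^2\asymp\epsilon^2n^{-\gamma}.$$

Their derivatives of order at most $\gamma$ tend to zero uniformly. For small $\epsilon$ and large $n$, both pairs $(b,\psi_j)$ thus belong to $\mathcal D_\gamma$, and to $\mathcal C_s$ for $s\le\gamma$.

By Step 1, $P_n\star\pi=0$. Hence $(\psi_j-\psi_*)\star\pi=r_j\star\pi$, where $r_j=\psi_j-\psi_*-jP_n$. The function $r_j$ vanishes on $|x|\le n^{3/2}/20$ and is bounded by $Ce^{|x|}$. As $\pi\lesssim\varphi$,

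$$\int\big((\psi_j-\psi_*)\star\mu_t\big)^2d\mu_t\le\iint r_j(x-y)^2\pi(x)\pi(y)\,dxdy\lesssim e^{-c_0n^3}.$$

Choose $n=\lceil(2c_0^{-1}\log T)^{1/3}\rceil$. By Proposition 2.3(ii) and Pinsker's inequality, the law of the data under each $\psi_j$ is within $o(1)$, in total variation, of its law under $\psi_*$. The two hypotheses are therefore asymptotically indistinguishable. Their squared distance is $\asymp(\log T)^{-\gamma/3}$, and the two-point bound [17, Thm. 2.2] concludes the proof. □
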